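\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}

\title[A short proof of synchronization for delayed Kuramoto oscillators]
{A short proof of synchronization from a half circle for strongly coupled
Kuramoto oscillators with small delays on a rooted digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Kuramoto model, frequency synchronization, time delay, rooted digraph,
consensus}

\begin{document}

\begin{abstract}
We consider Kuramoto oscillators with pair-dependent time delays on a rooted
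digraph. We prove exponential frequency synchronization when the initial phases
lie in an open half circle, the coupling is large, and the delays are small, with
a threshold that depends on the coupling. Our explicit condition follows from the
hypotheses of Carty, Choi, Cicolani and Pignotti, so we recover their theorems for
strongly connected and all-to-all networks. The proof applies one elementary
estimate for linear consensus systems twice, first to the phases and then to the
frequencies.
\end{abstract}

\maketitle

\section{Introduction}

Oscillators with different rhythms often settle on a common frequency once they
are coupled, and the Kuramoto model \cite{Ku84} is the standard setting in which
to study this effect. Two features of real networks make the analysis harder: an
oscillator may receive signals from only a few others, and these signals take time
to arrive. Carty, Choi, Cicolani and Pignotti \cite{CCCP24} established
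synchronization in the presence of both features, for initial phases in a half
circle, large coupling and small delays. The purpose of this paper is to give a
short proof of their result.

Place $N\ge2$ oscillators at the vertices of a digraph $\cG$, and write
$\cN_i\subset\{1,\dots,N\}\setminus\{i\}$ for the set of vertices from which $i$
receives a signal. The phases $\theta_i(t)\in\mathbb R$ evolve by
\begin{equation}\label{model}
\dot\theta_i(t)=\Omega_i+\frac{\kappa}{N-1}\sum_{j\in\cN_i}
\sin\bigl(\theta_j(t-\tau_{ij})-\theta_i(t)\bigr),\qquad i=1,\dots,N,\quad t>0,
\end{equation}
with natural frequencies $\Omega_i\in\mathbb R$, coupling strength $\kappa>0$ and
delays $\tau_{ij}\ge0$. We put $\tau:=\max_{i,j}\tau_{ij}$ and prescribe continuous
initial data on $[-\tau,0]$. The right-hand side is globally Lipschitz, so there is
a unique global solution, and it is $C^1$ on $[0,\infty)$. The frequencies are
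$\omega_i:=\dot\theta_i$, with the right derivative at $t=0$.

We call $\cG$ \emph{rooted} if some vertex $r$ is joined to every vertex $i$ by a
path $r=i_0,i_1,\dots,i_p=i$ with $i_{k-1}\in\cN_{i_k}$ for $1\le k\le p$. We fix
such a root $r$, and define the \emph{depth} $\gamma$ as the least integer for which
all these paths can be chosen with $p\le\gamma$. Thus $1\le\gamma\le N-1$. The
digraph is \emph{strongly connected} if every vertex is a root. In the
\emph{all-to-all} case each $\cN_i$ contains all $j\ne i$, and $\gamma=1$.

For a family of functions $x=(x_1,\dots,x_N)$ we use the two diameters
\[
d_x(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad
D_x(t):=\max_{i,j}\ \max_{s,s'\in[t-\tau,t]}|x_i(s)-x_j(s')|.
\]
As in \cite{CCCP24}, we write
\[
D(\Omega):=\max_{i,j}|\Omega_i-\Omega_j|,\qquad R_\omega:=\max_i|\Omega_i|+\kappa .
\]

\begin{definition}
A solution of \eqref{model} achieves \emph{complete frequency synchronization} if
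$d_\omega(t)\to0$ as $t\to\infty$. It does so \emph{exponentially fast} if there
are $C,\lambda>0$ such that $d_\omega(t)\le Ce^{-\lambda t}$ for all $t\ge0$.
\end{definition}

Here is the main result in qualitative form. Theorem \ref{thm_rooted} gives the
explicit condition, and Theorem \ref{thm_source} shows that it covers the whole
parameter range of \cite[Theorems 3.1 and 4.1]{CCCP24}.

\begin{maintheorem}\label{thm_A}
Let $\cG$ be rooted, for instance strongly connected or all-to-all, and let
$d_\theta(0)<\pi$. If $D(\Omega)/\kappa$ and $R_\omega\tau$ are smaller than a
positive constant depending only on $N$ and $d_\theta(0)$, then the solution of
\eqref{model} achieves complete frequency synchronization exponentially fast.
\end{maintheorem}

Since $R_\omega\ge\kappa$, one first takes $\kappa$ large and then $\tau$ small in
terms of $\kappa$. The same restriction is present in \cite{CCCP24}.

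Earlier results with delay concern all-to-all coupling \cite{CP21}, or digraphs
with initial phases in a quarter circle \cite{DHK20}. The proof in \cite{CCCP24}
has three parts. The first brings the phases from a half circle into a quarter
circle. It sorts the oscillators between collision times and estimates recursively
defined convex combinations of their phases, following Ha, Li and Zhang
\cite{HLZ20} and relying on two lemmas of Zhang and Zhu \cite{ZZ21}. The second
gives convergence of the frequencies, without a rate, on strongly connected
digraphs. The third is a separate argument for an exponential rate in the
all-to-all case. The last two parts concern a linear consensus system with delay.
For such systems see \cite{Mor04,PC20}, and especially the work of Cicolani,
Continelli and Pignotti, who obtain an exponential estimate on strongly connected
digraphs in \cite{CCP24} and treat rooted digraphs in \cite{CCP26}. Estimates of
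this kind can replace the last two parts, but they apply to the frequencies only
after the first part is done.

Our observation is that the first part needs no method of its own. If the linear
estimate allows a bounded forcing term, then it also controls the phases. Indeed,
$\sin y$ is a positive multiple of $y$ on the whole range $|y|<\pi$, and both the
natural frequencies and the delays can be put into the forcing. One lemma therefore
replaces all three parts, and no sorting, collision times or convex combinations
are needed.

The ingredients are known. Writing the sine coupling with weights $\sin y/y$ is a
standard device; see \cite{JMB04,DB12}. Consensus estimates with bounded
disturbances, without delay, are proved by Shi and Johansson \cite{SJ13}.
Propagating a gap from the extreme values along paths is the method of
\cite[Lemma 3.2]{CCCP24} and \cite[Proposition 2.8]{CCP24}, both of which build on
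Haskovec \cite{Has21}. We prove the version that we need in full, and none of our
proofs relies on a result from these papers.

Section \ref{sec_lin} contains the linear estimate. We apply it to the phases in
Section \ref{sec_phase} and to the frequencies in Section \ref{sec_sync}, which
completes the proof of Theorem \ref{thm_A}. Section \ref{sec_source} compares our
constants with those of \cite{CCCP24}.

\section{Diameter estimate for a linear system}\label{sec_lin}

In this section the delays $\tau_{ij}\in[0,\tau]$ are arbitrary. The case $\tau=0$,
in which $D_x=d_x$, is included.

\begin{lemma}\label{lem_lin}
Let $\cG$ be rooted with depth $\gamma$, let $0<\alpha\le1$ and $F\ge0$, and set
\begin{equation}\label{TG}
T:=\frac\gamma\kappa+(\gamma+1)\tau,\qquad
\Gamma:=e^{-\kappa T}\Bigl(\frac{\alpha}{N-1}\Bigr)^{\gamma}\in(0,1/e].
\end{equation}
Suppose that $x_1,\dots,x_N$ are continuous on $[t_0-\tau,t_1]$, and that on
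$[t_0,t_1]$ they are $C^1$ and satisfy
\[
\dot x_i(t)=f_i(t)+\frac\kappa{N-1}\sum_{j\in\cN_i}a_{ij}(t)
\bigl(x_j(t-\tau_{ij})-x_i(t)\bigr),\qquad
\alpha\le a_{ij}(t)\le1,\quad |f_i(t)|\le F .
\]
Then
\begin{equation}\label{lin_est}
D_x(t)\le(1-\Gamma)^{\lfloor(t-t_0)/T\rfloor}D_x(t_0)+\frac{2FT}{\Gamma},
\qquad t_0\le t\le t_1 .
\end{equation}
\end{lemma}

\begin{proof}
We may take $t_0=0$. Since \eqref{lin_est} is continuous in $F$, we may also assume
$|f_i|<F$. Let $m$ and $M$ be the least and greatest values taken by
$x_1,\dots,x_N$ on $[-\tau,0]$. With $t^+:=\max\{t,0\}$, define
\[
u_i(t):=x_i(t)-m+Ft^+,\qquad v_i(t):=M-x_i(t)+Ft^+ .
\]
For $0\le t\le t_1$ and $s,s'\in[t-\tau,t]$ we then have
\begin{equation}\label{gap}
x_i(s)-x_j(s')\le D_x(0)+2Ft-v_i(s)-u_j(s').
\end{equation}
So we need lower bounds for $u$ and $v$. Replacing $x$ by $-x$ exchanges the two,
and it suffices to treat $u$.

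\medskip\noindent\textbf{Step I.}
Since $F+f_i>0$ and $t^+$ is nondecreasing,
\begin{equation}\label{super}
\dot u_i(t)>\frac\kappa{N-1}\sum_{j\in\cN_i}a_{ij}(t)
\bigl(u_j(t-\tau_{ij})-u_i(t)\bigr),\qquad 0<t\le t_1 .
\end{equation}
The minimum of $u_i(t)$ over all $i$ and all $t\in[-\tau,t_1]$ cannot be attained
at a time $t>0$, for there the left side of \eqref{super} would be nonpositive and
the right side nonnegative. Hence $u_i\ge0$, and likewise $v_i\ge0$. By \eqref{gap},
\begin{equation}\label{growth}
D_x(t)\le D_x(0)+2Ft,\qquad 0\le t\le t_1 .
\end{equation}

\medskip\noindent\textbf{Step II.}
Suppose that $t_1\ge T$, and put $w_i(t):=e^{\kappa t}u_i(t)\ge0$. From
\eqref{super} and $\sum_{j\in\cN_i}a_{ij}\le N-1$ we get
\[
\dot w_i(t)\ge\frac{\kappa\alpha}{N-1}\sum_{j\in\cN_i}w_j(t-\tau_{ij})\ge0,
\qquad 0<t\le T .
\]
Thus every $w_i$ is nondecreasing on $[0,T]$. Integrating the same inequality over
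$[s+\tau,s+\tau+1/\kappa]$ now gives
\[
w_i\Bigl(s+\tau+\frac1\kappa\Bigr)\ge\frac\alpha{N-1}\,w_j(s),
\qquad j\in\cN_i,\quad 0\le s\le T-\tau-\frac1\kappa .
\]
Apply this along a path of length at most $\gamma$ from the root $r$ to $i$,
starting at $s=0$. Since $\gamma(\tau+1/\kappa)=T-\tau$, we find
$w_i\ge(\alpha/(N-1))^\gamma u_r(0)$ on $[T-\tau,T]$. On this interval, therefore,
$u_i\ge\Gamma u_r(0)$ for all $i$, and likewise $v_i\ge\Gamma v_r(0)$. As
$u_r(0)+v_r(0)=D_x(0)$, inequality \eqref{gap} yields
\begin{equation}\label{contract}
D_x(T)\le(1-\Gamma)D_x(0)+2FT .
\end{equation}

\medskip\noindent\textbf{Step III.}
Estimates \eqref{growth} and \eqref{contract} hold equally from any later starting
time. Write $t=s+kT$ with $k=\lfloor t/T\rfloor$. Using \eqref{growth} on $[0,s]$
and then \eqref{contract} $k$ times, we obtain
\[
D_x(t)\le(1-\Gamma)^kD_x(0)+2FT\sum_{l=0}^k(1-\Gamma)^l
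\le(1-\Gamma)^kD_x(0)+\frac{2FT}\Gamma . \qedhere
\]
\end{proof}

To put \eqref{lin_est} in exponential form we shall use
\begin{equation}\label{floor}
(1-\Gamma)^{\lfloor y\rfloor}\le e^{-\Gamma(y-1)},\qquad y\ge0 .
\end{equation}

\section{Uniform bound on the phase diameter}\label{sec_phase}

Let $d_\theta(0)<\zeta<\pi$, and define
\[
\sigma:=\frac{D(\Omega)}\kappa+2R_\omega\tau,\qquad
A:=\gamma\Bigl(\frac{e(N-1)\zeta}{\sin\zeta}\Bigr)^{\gamma}.
\]
Our only condition on the parameters is
\begin{equation}\label{cond}
(A+1)\,\sigma<\min\{\zeta-d_\theta(0),\,1\}.
\end{equation}

\begin{lemma}\label{lem_phase}
Let $\theta$ solve \eqref{model} on a rooted digraph, and assume \eqref{cond}. Then
$d_\theta(t)<\zeta$ for all $t\ge0$, and
\begin{equation}\label{phase_est}
d_\theta(t)\le5e^{-\kappa(t-\tau)/A}+A\sigma,\qquad t\ge\tau .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{model}, $|\omega_i|\le R_\omega$ on $[0,\infty)$. Hence
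$d_\theta\le d_\theta(0)+\sigma<\zeta$ on $[0,\tau]$, and
\begin{equation}\label{lag}
|\theta_j(t-\tau_{ij})-\theta_j(t)|\le R_\omega\tau,\qquad t\ge\tau .
\end{equation}
Put $\bar\Omega:=\frac12(\max_i\Omega_i+\min_i\Omega_i)$ and
$x_i(t):=\theta_i(t)-\bar\Omega t$, so that $d_x=d_\theta$. By \eqref{lag}, dropping
the delays changes each sine in \eqref{model} by at most $R_\omega\tau$. For
$t\ge\tau$ we can therefore write
\[
\dot x_i(t)=f_i(t)+\frac\kappa{N-1}\sum_{j\in\cN_i}a_{ij}(t)\bigl(x_j(t)-x_i(t)\bigr),
\]
where, reading $\sin0/0$ as $1$,
\[
a_{ij}:=\frac{\sin(\theta_j-\theta_i)}{\theta_j-\theta_i},\qquad
|f_i|\le\frac{D(\Omega)}2+\kappa R_\omega\tau=\frac{\kappa\sigma}2 .
\]
As long as $d_\theta\le\zeta$, we have $\sin\zeta/\zeta\le a_{ij}\le1$. We apply
Lemma \ref{lem_lin} \emph{with zero delays}, with $\alpha=\sin\zeta/\zeta$ and with
$F=\kappa\sigma/2$. Its constants are then $T=\gamma/\kappa$ and $\Gamma=\gamma/A$.
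So, whenever $d_\theta\le\zeta$ on $[\tau,t]$,
\begin{equation}\label{boot}
d_\theta(t)\le\Bigl(1-\frac\gamma A\Bigr)^{\lfloor\kappa(t-\tau)/\gamma\rfloor}
d_\theta(\tau)+A\sigma .
\end{equation}
The right side is at most $d_\theta(0)+(A+1)\sigma<\zeta$. Hence there is no first
time at which $d_\theta$ reaches $\zeta$, and \eqref{boot} holds for all $t\ge\tau$.
Finally, \eqref{phase_est} follows from \eqref{boot} and \eqref{floor}, because
$e^{\Gamma}d_\theta(\tau)\le e^{1/e}\pi<5$.
\end{proof}

\section{Asymptotic synchronization: rooted case}\label{sec_sync}

A second application of Lemma \ref{lem_lin}, now with the delays and without
forcing, gives the main result.

\begin{theorem}\label{thm_rooted}
Let $\theta$ solve \eqref{model} on a rooted digraph of depth $\gamma$, with
continuous initial data, and assume \eqref{cond} for some
$\zeta\in(d_\theta(0),\pi)$. Let $T$ and $\Gamma$ be given by \eqref{TG} with
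$\alpha=1/2$, and put $\lambda:=\Gamma/T$ and $t_*:=\tau+5A/\kappa$. Then
\begin{equation}\label{decay}
d_\omega(t)\le2R_\omega\,e^{-\lambda(t-t_*-T)},\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
For $t\le t_*$ the claim follows from $|\omega_i|\le R_\omega$. For $t\ge t_*$,
estimates \eqref{phase_est}, \eqref{lag} and \eqref{cond} give
\[
|\theta_j(t-\tau_{ij})-\theta_i(t)|\le5e^{-5}+A\sigma+R_\omega\tau<0.04+1<\frac\pi3 .
\]
Since $t_*>\tau$, we may differentiate \eqref{model} on $[t_*,\infty)$:
\[
\dot\omega_i(t)=\frac\kappa{N-1}\sum_{j\in\cN_i}
\cos\bigl(\theta_j(t-\tau_{ij})-\theta_i(t)\bigr)
\bigl(\omega_j(t-\tau_{ij})-\omega_i(t)\bigr).
\]
All the cosines lie in $[1/2,1]$, and $D_\omega(t_*)\le2R_\omega$. Lemma
\ref{lem_lin} with $x=\omega$, $t_0=t_*$, $\alpha=1/2$ and $F=0$, together with
\eqref{floor}, gives \eqref{decay}.
\end{proof}

Theorem \ref{thm_A} follows on taking $\zeta=(\pi+d_\theta(0))/2$ and recalling that
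$\gamma\le N-1$.

\begin{remark}\label{rem_const}
If $\tau>0$, then \eqref{cond} implies $\gamma<N\le A<1/(2R_\omega\tau)$. So
\eqref{decay} gives $d_\omega(t)\le Ce^{-\lambda't}$ with $C,\lambda'>0$ depending
only on $R_\omega$, $\kappa$ and $\tau$, which is the dependence stated in
\cite[Theorem 4.1]{CCCP24}. If $\omega_i(0)$ is defined from the initial history,
as it is there, only the value at $t=0$ changes, and one replaces $C$ by
$\max\{C,d_\omega(0)\}$.
\end{remark}

\section{Asymptotic synchronization: strongly connected and all-to-all cases}
\label{sec_source}

Theorems 3.1 and 4.1 of \cite{CCCP24} both assume the hypotheses of
\cite[Lemma 2.3]{CCCP24}. These provide parameters $\zeta,\xi,\eta$ and
$d_\infty>0$ such that
\begin{equation}\label{H1}
D_\theta(0)<\zeta<\xi<\pi,\qquad d_\infty<d_\theta(0),\qquad
d_\infty+R_\omega\tau<\frac\pi2,\qquad \eta>\frac2{1-\zeta/\xi},
\end{equation}
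and
\begin{equation}\label{H2}
\kappa>\mu\,\frac{\bigl(D(\Omega)+2\kappa\sin(R_\omega\tau)\bigr)(N-1)c}
{2\cos(R_\omega\tau)\,\beta d_\infty},
\end{equation}
where
\[
\mu:=1+\frac\zeta{\zeta-D_\theta(0)},\qquad \beta:=1-\frac2\eta,\qquad
c:=\frac\xi{\sin\xi}\Bigl(1+\sum_{j=1}^{N-1}\eta^j\frac{(2N)!}{(2N-j)!}\Bigr).
\]
They also include two more lower bounds on $\eta$ and an upper bound on
$\tan(R_\omega\tau)$, which we do not need. The next statement therefore contains
both theorems.

\begin{theorem}\label{thm_source}
Let $\theta$ solve \eqref{model} on a strongly connected digraph, possibly
all-to-all, and assume \eqref{H1} and \eqref{H2}. Then \eqref{cond} holds, and so
$\theta$ achieves complete frequency synchronization exponentially fast.
\end{theorem}

\begin{proof}
Put $n:=N-1$. Since $R_\omega\tau<\pi/2$ and $0<\beta<1$, condition \eqref{H2} gives
\[
\frac{nc}2\,\sigma\le\frac{nc}2\Bigl(\frac{D(\Omega)}{\kappa\cos(R_\omega\tau)}
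+2\tan(R_\omega\tau)\Bigr)<\frac{d_\infty}\mu .
\]
We have $d_\infty/\mu<1$, because $\mu\ge2$ and $d_\infty<\pi/2$. We also have
$d_\infty/\mu<\zeta/\mu<\zeta-D_\theta(0)\le\zeta-d_\theta(0)$. It remains to show
that $A+1\le nc/2$.

Integrating $\cos y\ge1-2y/\pi$ gives $\sin y\ge y(1-y/\pi)$ on $[0,\pi/2]$, and by
symmetry on $[0,\pi]$. Hence $\eta>2/(1-\zeta/\pi)\ge2\zeta/\sin\zeta$. Next, the
last term of the sum defining $c$ is $\eta^nP$, where $P$ is the product of the $n$
integers from $n+3$ to $2n+2$. Pairing factors from opposite ends and using
Bernoulli's inequality, we find
\[
P^2\ge\bigl((n+3)(2n+2)\bigr)^n
=(2n^2)^n\Bigl(1+\frac3n\Bigr)^n\Bigl(1+\frac1n\Bigr)^n\ge8\,(2n^2)^n .
\]
Since $\sqrt8>e$, $\gamma\le n$ and $A\ge e>1+\sqrt2$, we conclude that
\[
\frac{nc}2\ge\frac n2\,\eta^nP
\ge\sqrt2\,n\Bigl(\frac{\sqrt8\,n\zeta}{\sin\zeta}\Bigr)^n\ge\sqrt2\,A\ge A+1 .
\]
Thus \eqref{cond} holds, and Theorem \ref{thm_rooted} applies.
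\end{proof}

\begin{remark}
The proof shows that $A\sigma<d_\infty/2$. Under \eqref{H1} and \eqref{H2}, Lemma
\ref{lem_phase} therefore also recovers the bounds on the phase diameter in
\cite[Lemmas 2.3 and 2.4]{CCCP24}: $d_\theta(t)<\xi$ for all $t\ge0$, and
$d_\theta(t)\le d_\infty$ for large $t$. Moreover, for fixed $\zeta$ and fixed
depth, our constant $A$ is polynomial in $N$, and it is linear in the all-to-all
case, whereas $c\ge(2N)!/(N+1)!$ on every network.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CCCP24}
C. Carty, Y.-P. Choi, C. Cicolani and C. Pignotti,
Asymptotic synchronization of Kuramoto oscillators with time delay and
non-universal interaction, arXiv:2406.01703 (2024).

\bibitem{CP21}
Y.-P. Choi and C. Pignotti,
Exponential synchronization of Kuramoto oscillators with time delayed coupling,
arXiv:1910.00980 (2019).

\bibitem{CCP24}
C. Cicolani, E. Continelli and C. Pignotti,
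First and second-order Cucker--Smale models with non-universal interaction, time
delay and communication failures, arXiv:2407.06647 (2024).

\bibitem{CCP26}
C. Cicolani, E. Continelli and C. Pignotti,
Asymptotic consensus and flocking under decaying persistent excitation on rooted
digraphs, arXiv:2608.27263 (2026).

\bibitem{DHK20}
J.-G. Dong, S.-Y. Ha and D. Kim,
Emergent behavior of the Kuramoto model with a time delay on a general digraph,
SIAM J. Appl. Dyn. Syst. 19 (2020).

\bibitem{DB12}
F. D\"orfler and F. Bullo,
Synchronization and transient stability in power networks and nonuniform Kuramoto
oscillators, SIAM J. Control Optim. 50 (2012); arXiv:0910.5673.

\bibitem{HLZ20}
S.-Y. Ha, Z. Li and X. Zhang,
On the critical exponent of the one-dimensional Cucker--Smale model on a general
graph, Math. Models Methods Appl. Sci. 30 (2020).

\bibitem{Has21}
J. Haskovec,
Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model
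with transmission-type delay, arXiv:2010.14071 (2020).

\bibitem{JMB04}
A. Jadbabaie, N. Motee and M. Barahona,
On the stability of the Kuramoto model of coupled nonlinear oscillators,
Proc. American Control Conference (2004).

\bibitem{Ku84}
Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence},
Springer, Berlin, 1984.

\bibitem{Mor04}
L. Moreau,
Stability of continuous-time distributed consensus algorithms,
Proc. 43rd IEEE Conference on Decision and Control (2004).

\bibitem{PC20}
A. V. Proskurnikov and G. Calafiore,
New results on delay robustness of consensus algorithms, arXiv:2009.02714 (2020).

\bibitem{SJ13}
G. Shi and K. H. Johansson,
Robust consensus for continuous-time multiagent dynamics,
SIAM J. Control Optim. 51 (2013).

\bibitem{ZZ21}
X. Zhang and T. Zhu,
Emergence of synchronization in Kuramoto model with general digraph,
arXiv:2107.06487 (2021).

\end{thebibliography}

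\end{document}
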